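# Offline Pricing Beyond the Observable Boundary: Learning Lost Sales from Censored Data

Claude

*Autonomous unpublished manuscript*

A retailer with past records of price, inventory and sales must price a stock larger than any she has carried. In existing distribution-free theory, such records reveal demand up to an *observable boundary* set by the single most informative price-inventory pair. We determine this boundary when customers arrive as a Poisson stream with a random market size. Both the market-size distribution and the price response $d(\cdot)$ are unknown and nonparametric.

The boundary turns out to be a sum over the records. In a large market, inventories $y_i$ at prices $p_i$ identify the market-size distribution up to $2\sum_i (y_i-1)/d(p_i)$ and no further, whereas the usual argument gives $\max_i y_i/d(p_i)$. With two units in stock at many prices and $N$ samples per price, the boundary grows like $\log N$, and we find its exact constant. We also give a linear programming algorithm that prices any fixed larger inventory with revenue loss $N^{-1/2}$ up to logarithms. Each unit missing from the historical stock costs one factor of $\log N$, and no algorithm avoids this cost.

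*Key words:* price optimization, demand censoring, identifiability, mixed Poisson demand, offline learning

## 1. Introduction

When a product sells out, the customers who are turned away leave no record. A retailer who considers a larger order or a lower price needs to know how many they were. One response is to fit a parametric demand distribution and trust its tail. Another, developed by Bu, Simchi-Levi and Wang (2023), is to accept that the data determine demand only up to an observable boundary, and to hedge against every tail above it.

The second approach treats demand as an arbitrary random quantity, so a sellout carries no further information. In the standard model of revenue management, however, demand is a count of customers who decide independently. Raising the price thins this count, and thinning ties the probability of each demand level to that of the next. We study how much of the lost demand these ties reveal when no parametric form is assumed.

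### 1.1. Model Overview and Research Question

Given a random market size $\xi$, demand at price $p$ is Poisson with mean $\xi d(p)$. The retailer knows neither the distribution of $\xi$ nor the decreasing function $d$. She has $N$ sales observations at each of $K$ price-inventory pairs $(p_i,y_i)$, with no traffic counts or time stamps. If demand were exactly $\xi d(p)$, the argument of Bu et al. (2023) would put the boundary at $\max_i y_i/d(p_i)$. We ask two questions.

1. Where is the true observable boundary, with unlimited data and with $N$ samples?
2. How accurately can the retailer price an inventory that she has never stocked?

### 1.2. Key Challenges

First, the demand levels of interest never appear in the data, so empirical distributions and the Kaplan–Meier estimator say nothing about them.

Second, each price brings its own unknown $d(p_i)$. Identification is therefore a nonlinear moment problem, in which a change in the tail can be disguised by changes in the price response.

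Third, extrapolation amplifies noise. An identification argument alone gives no finite-sample guarantee.

### 1.3. Main Results and Contributions

**An additive observable boundary.** In a large market, two market-size distributions can generate the same sales if and only if they agree below
$$2\sum_{i=1}^K \frac{y_i-1}{d(p_i)}$$
(Theorem 1). One unit at each price pays for the unknown response. All remaining units add up across prices, and each counts twice. This yields an exact condition for the optimal price to be identifiable (Corollary 1).

**A sharp finite-sample boundary.** With two units in stock on a fine price grid, the boundary is $\log N/(2\mathbf K(1/\bar d))$, measured in units of demand at the highest price (Theorem 2). Here $\bar d$ is the ratio of the largest to the smallest response, and $\mathbf K$ is the complete elliptic integral. For a wide price range, $N$ samples are worth $(\log N)/\pi$ units of inventory.

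**An algorithm with a nearly parametric rate.** From historical stock $y_0\ge2$ at $O(\log N)$ prices, our algorithm prices an inventory $y>y_0$ with loss of order $N^{-1/2}(\log N)^{y-y_0}\sqrt{\log\log N}$ (Theorem 3). It learns the whole sales distribution, so the guarantee extends to joint pricing-inventory and multi-period problems. One logarithm per missing unit is necessary (Theorem 4).

**The limits of extrapolation.** A single price with a large stock $y_0$ reveals on the order of $\sqrt{y_0\log N}$ further units, and no more (Proposition 2). Thus the maximum formula remains correct to first order when inventories are much larger than $\log N$. The gains are largest for slow-moving products with long sales histories.

### 1.4. Related Literature

The notions of observable boundary, ambiguity set and problem identifiability come from Bu et al. (2023). They treat linear demand with arbitrary additive noise, and ask how identifiability changes for other demand classes. Our model does not contain theirs, so our results do not contradict theirs.

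Later work treats the censored newsvendor (Hssaine and Sinclair 2024, Kumar and Mouchtaki 2026), multistage inventory control (Qin et al. 2026, Han et al. 2026) and informative stocking (Chen et al. 2026). These papers either require the historical stock to cover the relevant demand levels or incur a loss that does not vanish. Marla et al. (2026) use shape restrictions to learn reserve prices from censored bids.

Poisson demand with an uncertain market size is standard in dynamic pricing (Araman and Caldentey 2009, Farias and Van Roy 2010). Agrawal and Smith (1996) estimate lost sales in its negative binomial special case. Wang et al. (2026) identify a parametric choice model and a Poisson arrival rate from terminal sales.

Several ideas come from other fields. Song (2004) shows that two order statistics identify auction valuations when the number of bidders is unknown, and Proposition 1 is a posted-price relative of that fact. Zambra et al. (2005) recover photon-count distributions from on/off detectors of known, varying efficiency. A logarithmic extrapolation range appears in the unseen species problem (Orlitsky et al. 2016), and Polyanskiy et al. (2017) analyze related problems with bounded analytic functions.

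When $d$ is known, our identification problem is linear. It then belongs to quantitative Müntz theory, where Blaschke products and twice the sum of reciprocal exponents are classical (Newman 1965). To our knowledge, the exact boundaries with an unknown response, and the pricing rates, are new.

### 1.5. Structure and Notations

Section 2 gives the model and Section 3 determines the boundaries. Sections 4 and 5 present the algorithm and its guarantees. Section 6 concludes, and the appendices contain the remaining proofs.

We write $\mathbb H=\{\operatorname{Re}z>0\}$, $\mathcal L$ for the Laplace transform, and $\Rightarrow$ for weak convergence. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Model Formulation

The market size $\xi\ge0$ has c.d.f. $F$ and is drawn independently in each period. Given $\xi$,
$$D(p)\sim\text{Poisson}\big(s\,\xi\,d(p)\big),$$
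where $d$ is positive and strictly decreasing. The volume parameter $s$ is used for large-market limits in Section 3 and equals one in Sections 4 and 5. With inventory $y$, the expected revenue is $R(p)=p\,\mathbb E\min\{D(p),y\}$.

### 2.1. Data-Driven Problem with Censored Demand

The historical prices are $p_1>\dots>p_K$, with integer inventories $y_i$. At each price the retailer observes $N$ independent copies of $\min\{D(p_i),y_i\}$. Write $d_i=d(p_i)$ and normalize $d_1=1$. She chooses a price $p$ from a menu $\mathcal P\subseteq\{p_1,\dots,p_K\}$ and incurs the loss $\max_{\mathcal P}R-R(p)$.

Let $G(z)=\mathbb Ee^{-s\xi z}$, which is analytic and bounded by one on $\mathbb H$. At response level $d$, the probability that demand equals $k$ is
$$P_k(d)=\frac{(-d)^k}{k!}G^{(k)}(d).\tag{1}$$
We mark a second model with tildes. By (1), two models give the same sales distribution at $p_i$ if and only if
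$$G(z)-\tilde G(z\tilde d_i/d_i)\ \text{ vanishes to order at least } y_i \text{ at } z=d_i.\tag{2}$$

## 3. Identifiability Beyond the Historical Inventory

### 3.1. What Two Units of Inventory Reveal

If $F(0)<1$, then $P_0$ is strictly decreasing. We can therefore write $P_k(d)=h_k(P_0(d))$, where the curves $h_k$ do not depend on the price response.

**Proposition 1.** *For every $k\ge1$,*
$$(k+1)h_{k+1}=k\,h_k+h_1h_k'.\tag{3}$$

*Proof.* By (1), $dP_k'(d)=kP_k-(k+1)P_{k+1}$. In particular $dP_0'(d)=-P_1$. Apply the chain rule to $P_k=h_k(P_0)$. ∎

With two units in stock, the retailer can plot the probability of one sale against the probability of no sale as the price varies. This plot is $h_1$, and by (3) it determines every censored probability. For example, $h_1(u)=u(1-u)$ gives $h_k(u)=u(1-u)^k$, which is geometric demand.

One unit is not enough. If every $y_i=1$, any market-size distribution without an atom at zero fits the data, after rescaling and with a suitable response. We therefore assume $y_i\ge2$.

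### 3.2. Necessary and Sufficient Condition

Finitely many prices do not trace the whole curve. To find what they determine, let $s\to\infty$. The quantities $K$, $y_i$ and $d_i$ may depend on $s$, subject to $1=d_1<\dots<d_K\le\bar d$ for a fixed $\bar d$.

**Assumption 1.** $P_1(d_i)\ge\exp(-s^{1/4})$ *for every $i$.*

This says that very slow periods are not extremely rare. It plays the role of the density lower bound in Bu et al. (2023). For large $s$ it holds for every gamma or lognormal $F$, and for every $F$ whose density is bounded below near zero.

**Definition 1.** Two c.d.f.s $F,\tilde F$ are *confounded* if there are $F_s\Rightarrow F$, $\tilde F_s\Rightarrow\tilde F$ and responses $\tilde d_i$, with $\tilde d_1=1$, such that for all large $s$ the models $(F_s,d)$ and $(\tilde F_s,\tilde d)$ satisfy Assumption 1 and give identical sales distributions at every historical price. They are *statistically confounded* if, in place of equality, the total variation distance between the two datasets tends to zero.

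Allowing sequences excludes identification that a vanishing perturbation would destroy, such as recovering a finitely supported distribution from exact moments.

**Theorem 1 (Additive observable boundary).** *Suppose that*
$$\lambda_s:=\frac2s\sum_{i=1}^K\frac{y_i-1}{d_i}\longrightarrow\lambda\in(0,\infty).$$
*Then $F$ and $\tilde F$ are confounded if and only if $F=\tilde F$ on $[0,\lambda)$. Moreover, any confounding sequence satisfies $\max_i|\tilde d_i/d_i-1|\to0$.*

The theorem covers one price with a large stock, many prices with two units each, and every design in between. The ambiguity set has the form found by Bu et al. (2023), with a known lower part and an arbitrary tail. The Poisson noise in $D(p)/s$ vanishes in the limit, yet it changes the boundary from a maximum to a sum.

To see why, suppose $d$ were known. By (2), $G-\tilde G$ would be divisible by $\prod_i\big(\frac{d_i-z}{d_i+z}\big)^{y_i}$. Near the origin this product behaves like $\exp(-2z\sum_iy_i/d_i)$, which is the Laplace transform of a shift. The main work is to show that not knowing $d$ removes exactly one zero per price.

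### 3.3. The Observable Boundary with Finite Data

Let $\mathbf K(m)=\int_0^1[(1-t^2)(1-m^2t^2)]^{-1/2}dt$.

**Theorem 2 (Logarithmic observable boundary).** *Let all $y_i$ equal a fixed $y_0\ge2$, and let $N=\lceil e^{2s}\rceil$. Suppose $d_K=\bar d>1$, $\max_i(d_{i+1}-d_i)\le s^{-2}$ and $\log K=o(s)$. Set $\lambda=1/\mathbf K(1/\bar d)$.*

*(a) $F$ and $\tilde F$ are statistically confounded if and only if $F=\tilde F$ on $[0,\lambda)$. Again $\max_i|\tilde d_i/d_i-1|\to0$.*

*(b) Suppose the true models satisfy Assumption 1 and $F_s\Rightarrow F$. Fit any model whose probabilities of zero sales and of one sale are within $sN^{-1/2}$ of their empirical frequencies at every price. Its c.d.f. converges in probability to $F(x)$ at every continuity point $x<\lambda$.*

In units of demand at the highest price, the boundary is $s\lambda\sim\log N/(2\mathbf K(1/\bar d))$. This is about $0.30\log N$ when demand doubles across the price range. It approaches $(\log N)/\pi$ as $\bar d\to\infty$.

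### 3.4. Identifiability of the Optimal Price

Fix a finite menu with fixed responses, and let the inventory be $\lfloor sy\rfloor$. Revenue divided by $s$ converges to $R_F(p)=p\,\mathbb E_F\min\{\xi d(p),y\}$. Call the problem *identifiable* if one price is optimal under every distribution confounded with $F$, in the sense of the theorem being used. Let $F^x$ be obtained from $F$ by moving all mass in $[\lambda,\infty)$ to the point $x$.

**Corollary 1.** *In the setting of either theorem, the worst-case limiting loss of any price is attained at some $F^x$ with*
$$x\in\{\lambda\}\cup\{y/d(p):p\in\mathcal P,\ y/d(p)>\lambda\}.$$
*The problem is identifiable if and only if these distributions share an optimal price. In particular, it is identifiable whenever $y\le\lambda\min_{p\in\mathcal P}d(p)$.*

*Proof.* The distributions confounded with $F$ are the mixtures of the $F^x$ over $x\ge\lambda$. For any two prices, $R_{F^x}(p')-R_{F^x}(p)$ is piecewise linear in $x$. Its kinks are among the listed points, and it is constant after the last one. ∎

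## 4. Data-Driven Algorithm under Censored Demand

### 4.1. Algorithm Description

Suppose every $y_i\ge y_0\ge2$, and let the new inventory be an integer $y>y_0$. For $k<y_0$, let $\hat P_{k,i}$ be the empirical frequency of $k$ sales at $p_i$. Write $u_i=P_0(d_i)$ and $\hat u_i=\hat P_{0,i}$. For a failure probability $\delta$, set
$$\eta=\sqrt{2\log(2K/\delta)/N},\qquad L=\lceil\log(1/\eta)\rceil,$$
and assume $\eta<1$.

**Algorithm 1: Lost-Sales Recovery (LSR).** The inputs are the data, $y$, $\delta$ and a bandwidth $\kappa>0$. Perform Steps 1 and 2 for each $p_i\in\mathcal P$.

- **Step 1: fitting the observed curves.** Put $\hat x_l=(\hat u_l-\hat u_i)/\kappa$. For $k\in\{1,y_0-1\}$, find a polynomial $\hat H_k(x)=\sum_{m=0}^La_mx^m$ with $|a_m|\le2^k8^{-m}$ that minimizes $\max_{l:|\hat x_l|\le1}|\hat H_k(\hat x_l)-\hat P_{k,l}|$.
- **Step 2: recovering the censored probabilities.** For $k=y_0-1,\dots,y-2$, set
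$$\hat H_{k+1}=\frac{k\hat H_k+\hat H_1\hat H_k'/\kappa}{k+1},$$
and let $\hat P_{k+1,i}$ be $\hat H_{k+1}(0)$ clipped to $[0,1]$.
- **Step 3: choosing the price.** Output a $p_i\in\mathcal P$ that maximizes $p_i\big(y-\sum_{k<y}(y-k)\hat P_{k,i}\big)$.

Step 1 is a linear program. Step 2 manipulates polynomials of degree at most $yL$.

### 4.2. Illustration for Steps 1 and 2

The regressor is the no-sale frequency, so the algorithm never estimates $d$. In this coordinate, the curves are analytic for every market-size distribution.

**Lemma 1.** *If $P_1(d_i)\ge7\sqrt\kappa$, every $h_k$ extends analytically to the disc $|u-u_i|<12\kappa$, where $|h_k|\le2^k$.*

Step 2 differentiates the fitted curves, so we must control their error away from the data points. The next lemma is a local form of the classical sampling inequalities for functions of exponential type (Duffin and Schaeffer 1945).

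**Lemma 2.** *There are absolute constants $c_0,C_0$ with the following property. Let $L\ge1$, and let $f$ be analytic with $|f|\le1$ on the closed unit disc. Suppose every closed subinterval of $[-1,1]$ of length $c_0/L$ contains a point where $|f|\le e^{-L}$. Then $|f(z)|\le C_0e^{-L+C_0L|z|}$ for $|z|\le1/2$.*

## 5. Finite-Sample Probability Bounds

### 5.1. Small Historical Inventories

**Assumption 2.** *For each $p_i\in\mathcal P$, we have $P_1(d_i)\ge7\sqrt\kappa$, and every subinterval of $[u_i-\kappa,u_i+\kappa]$ of length $c_0\kappa/(2L)$ contains some $u_l$.*

This involves only observable probabilities. Suppose $F$ is fixed with $F(0)<1$, and $d$ has a continuous nonzero derivative. Then the assumption holds, for small $\kappa$, on a uniform grid of $K\asymp\log N$ prices whenever the menu lies in a fixed interior part of the price range.

**Theorem 3 (Revenue guarantee).** *Let $j=y-y_0$. Under Assumption 2, with probability at least $1-\delta$,*
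$$\max_{p_i\in\mathcal P}\sum_{k<y}|\hat P_{k,i}-P_k(d_i)|\le\mathcal E:=\eta\Big[C\Big(1+\frac Lj\Big)\Big]^{j},$$
*where $C$ depends only on $y_0$ and $\kappa$. On this event, the loss of LSR is at most $2p_1y\,\mathcal E$.*

The bound stays polynomially small in $N$ for $j$ up to a small multiple of $\log N$, in agreement with Theorem 2.

**Remark 1.** Projecting the estimates onto probability vectors gives the law of $\min\{D(p),y\}$ within total variation $2\mathcal E$ at every menu price. Consider any $T$-period pricing and ordering problem with lost sales, stock at most $y$, and bounded rewards determined by stock, decisions and sales. Coupling the sales period by period shows that every policy's value is estimated within $O(T^2\mathcal E)$. The plug-in dynamic program therefore loses $O(T^2\mathcal E)$. No concavity is needed.

**Theorem 4 (Cost of a missing unit).** *Fix $y>y_0\ge2$ and two distinct prices in $(1,2)$. There are a smooth response $d$ on $[1,2]$ and a constant $c>0$ such that the following holds for all large $n$. Take any $n$ observations at prices in $[1,2]$ with stock $y_0$, and any menu containing the two prices. Then every algorithm, even one that knows $d$, loses at least*
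$$c\,n^{-1/2}(\log n)^{y-y_0}$$
*with probability at least $1/4$, under some $F$ with density between $\frac12e^{-x}$ and $\frac32e^{-x}$.*

These instances satisfy Assumption 2 on the grids described above. With $n=KN$ and fixed $\delta$, Theorems 3 and 4 differ in order by $\sqrt{\log n\log\log n}$, however many units are missing.

### 5.2. Large Historical Inventories

**Proposition 2.** *(a) There are absolute constants $c,C$ with the following property. Let $K=1$, with stock $y_0$ satisfying $L\le cy_0$. Let $\hat F$ be any distribution under which $\mathbb P[D<k]$ is within $\eta/2$ of its empirical value for all $k\le y_0$. With probability at least $1-\delta$, such an $\hat F$ exists and, for all integers $j\ge0$,*
$$\big|\mathbb P_{\hat F}[D<y_0+j]-\mathbb P_F[D<y_0+j]\big|\le C\eta\,e^{C\theta L},\qquad\theta=\Big(\frac{j+L}{\sqrt{y_0L}}\Big)^{1/2}.$$

*(b) For any design, put $\Lambda=\log(KN/\delta)$. Suppose two models have the same response, and their market-size distributions agree below $\max_i(y_i+\sqrt{2y_i\Lambda}+2\Lambda)/d_i$. Then their datasets are within total variation $\delta$.*

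For fixed $\delta$ and $\log N=o(y_0)$, part (a) gives the rate $N^{-1/2+o(1)}$ whenever $j=o(\sqrt{y_0\log N})$. This covers any fixed number of Poisson standard deviations above the stock. Part (b) shows that this range has the right order. It also shows that reaching a fixed multiple beyond $\max_i y_i/d_i$ requires a sample size exponential in the inventory.

## 6. Conclusion and Future Research

When demand comes from independent customers, censored sales contain information about demand levels that were never stocked. With unlimited data, inventories at different prices add up. With finite data, two units and enough price variation give a nearly parametric rate, up to a boundary proportional to $\log N$.

Three questions remain. The exact finite-sample boundary is open when inventories are themselves of order $\log N$. Theorem 1 assumes that slow periods occur, and the boundary may change without that assumption. Finally, our results rely on the Poisson structure, and it would be useful to know what survives bulk purchases or common shocks to valuations.

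## Appendix A. Proofs of Theorems 1 and 2

Throughout, $s$ is large. We use standard facts about subharmonic functions and harmonic measure (Ransford 1995). In particular, the *two-constants theorem* says the following. If an analytic $f$ satisfies $|f|\le M$ in a domain, and $|f|\le m$ on a boundary set of harmonic measure $\omega(z)$, then $|f(z)|\le m^{\omega(z)}M^{1-\omega(z)}$.

### A.1. Preliminary Lemmas

Set $\ell=s^{1/4}$ and $r=c_1/\ell$, where $c_1$ is a small absolute constant. Define $\Phi(t)=G(e^t)$ on the strip $\Sigma=\{|\operatorname{Im}t|<\pi/2\}$, and define $\tilde\Phi$ likewise. These functions are bounded by one, so their derivatives are bounded on every narrower strip. On the real line, $\Phi'(t)=-P_1(e^t)<0$. Put $t_i=\log d_i$ and $\tilde t_i=\log\tilde d_i$.

**Lemma A.1.** *(i) If $t_*$ is real and $|\Phi'(t_*)|\ge e^{-\ell}/2$, then $|\Phi'(t_*+h)/\Phi'(t_*)-1|\le1/10$ for $|h|\le r$.*

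*(ii) Suppose real $t_*,\tilde t_*$ satisfy $\Phi(t_*)=\tilde\Phi(\tilde t_*)$, $|\Phi'(t_*)|\ge e^{-\ell}$ and $|\tilde\Phi'(\tilde t_*)/\Phi'(t_*)-1|\le1/10$. Then on $|t-t_*|\le r/2$ there is an analytic function $\tau$, real on the real axis, with $|\tau'|\le1$ and*
$$\tilde\Phi(t+\tau(t))=\Phi(t).\tag{4}$$

*Proof.* (i) Let $X=s\xi e^{t_*}$, and let $\mathbb E^*$ denote expectation after reweighting by $Xe^{-X}$. The ratio equals $e^h\,\mathbb E^*e^{-X(e^h-1)}$. Since $xe^{-x/2}\le1$, we have $\mathbb E^*e^{X/2}\le2e^\ell$. With $\theta=|e^h-1|$, Jensen's inequality gives
$$|\mathbb E^*e^{-X(e^h-1)}-1|\le\mathbb E^*e^{\theta X}-1\le(2e^\ell)^{2\theta}-1.$$
This is small when $c_1$ is small.

(ii) By (i), $\tilde\Phi$ is injective on the disc of radius $r$ about $\tilde t_*$. By Rouché's theorem, its image contains the disc of radius $0.81r|\Phi'(t_*)|$ about $\Phi(t_*)$. Also $|\Phi(t)-\Phi(t_*)|\le0.55r|\Phi'(t_*)|$. Set $\tau(t)=\tilde\Phi^{-1}(\Phi(t))-t$. Then $1+\tau'=\Phi'(t)/\tilde\Phi'(t+\tau)$, and (i) gives $|\tau'|\le1$. ∎

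Since $\tilde\Phi$ is strictly monotone, (4) has at most one real solution for each real $t$. Hence the local solutions agree on the real axis.

**Lemma A.2.** *If a finite signed measure $\nu$ on $[0,\infty)$ satisfies $|\mathcal L\nu(z)|\le Ce^{-\lambda\operatorname{Re}z}$ on $\mathbb H$, then $\nu$ vanishes on $[0,\lambda)$.*

*Proof.* The function $e^{\lambda z}\mathcal L\nu(z)/(1+z)$ lies in the Hardy space $H^2(\mathbb H)$. By the Paley–Wiener theorem, it is the transform of a function in $L^2(0,\infty)$. So $e^{-x}\int_{[0,x]}e^u\,d\nu(u)=0$ for almost every $x<\lambda$, and by right continuity for every such $x$. ∎

For functions on $[0,\infty)$, let $\|\phi\|=\sup_x(1+x)^2|\phi(x)|$. Then $\|\phi_1*\phi_2\|\le C\|\phi_1\|\|\phi_2\|$. Fourier inversion gives
$$\|\phi\|\le C\int_{\mathbb R}\big(|\mathcal L\phi|+|(\mathcal L\phi)''|\big)(\mathrm iw)\,dw.\tag{5}$$

**Lemma A.3.** *Let $B_s(z)=\prod_j\frac{z_j-z}{z_j+z}$, with real $z_j\ge s$ and $2\sum_j1/z_j\to\lambda$. For $g\in C_c^\infty(0,\infty)$, define $T_sg$ by $\mathcal L(T_sg)=B_s\mathcal Lg$. Then $T_sg$ vanishes to the left of the support of $g$, and $\|T_sg-g(\cdot-\lambda)\|\to0$.*

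*Proof.* Each factor is the transform of a finite signed measure on $[0,\infty)$, which gives the first claim. We have $B_s(\mathrm iw)=e^{-\mathrm i\vartheta(w)}$, where $\vartheta(w)=2\sum_j\arctan(w/z_j)$. Here $\vartheta'$ is uniformly bounded and tends to $\lambda$, and $|\vartheta''|\le C/s$. Since $\mathcal Lg(\mathrm iw)$ is a Schwartz function, (5) and dominated convergence give the second claim. ∎

**Lemma A.4.** *For the "if" parts of Theorems 1 and 2(a), we may assume that $\tilde F$ has a smooth density $\rho$ and $F$ has density $\rho+\psi$, where $\psi\in C_c^\infty(\lambda,\infty)$. We may also assume that, for some $\epsilon_0>0$, both densities are at least $\epsilon_0(1+x)^{-2}$, with equality for large $x$.*

*Proof.* Both kinds of confounding are closed under weak limits, by a diagonal argument. Given a pair that agrees on $[0,\lambda)$, move all mass above a large number to that number. Convolve both laws with a smooth density compactly supported in $(0,\epsilon_0)$. Then mix both with the density $(1+x)^{-2}$, using weight $\epsilon_0$. The resulting pairs have the stated form and approximate the given pair. ∎

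In this situation, any real $\rho_s$ with integral one and $\|\rho_s-\rho-\psi\|\to0$ is eventually a density, and its law converges to $F$. Both $\rho_s$ and $\rho$ have $P_k(d)\ge c/s$ for fixed $k$ and for $d$ in a compact subset of $(0,\infty)$. Assumption 1 therefore holds for both.

### A.2. Proof of Theorem 1: Confounded Distributions Agree Below $\lambda$

Let $\tau_i=\tilde t_i-t_i$, so that $\tau_1=0$. Let $M=\sum_i(y_i-1)$, which is of order $s$. By (2), $\Phi(t)-\tilde\Phi(t+\tau_i)$ vanishes to order $y_i$ at $t_i$. Since $\tilde\Phi'(\tilde t_i)\ne0$, any analytic solution of (4) with $\tau(t_i)=\tau_i$ satisfies
$$\tau'\text{ vanishes to order at least }y_i-1\text{ at }t_i.\tag{6}$$

**Step 1: a preliminary bound.** By the pigeonhole principle, some $i$ has
$$m:=\sum_{l:\,|t_l-t_i|\le r/16}(y_l-1)\ge cMr\ge cs^{3/4}.$$
Apply Lemma A.1(ii) at $t_i$. The function $\tau'$ is bounded by one on the disc of radius $r/2$. By (6), it has $m$ zeros in the concentric disc of radius $r/16$. Each corresponding Blaschke factor of the larger disc has modulus at most $1/2$ on the smaller one. Thus, on the smaller disc, $|\tau'|\le2^{-m}$ and
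$$|\Phi(t)-\tilde\Phi(t+\tau_i)|\le C2^{-m}.$$

This difference is bounded by two on $\Sigma$. Map $\Sigma$ to the unit disc by $t\mapsto\tanh((t-t_i)/2)$ and apply Hadamard's three-circles theorem. On any fixed compact subset of $\Sigma$, the difference is at most
$$Ce^{-cm/\log s}\le\alpha^2,\qquad\text{where }\alpha:=\exp(-s^{2/3}).$$

Evaluating at $t_l$ gives $|\tilde\Phi(t_l+\tau_l)-\tilde\Phi(t_l+\tau_i)|\le\alpha^2$. Monotonicity and Lemma A.1(i) yield $|\tau_l-\tau_i|\le2e^\ell\alpha^2$ for every $l$. Since $\tau_1=0$, we get $\max_l|\tau_l|\le4e^\ell\alpha^2$. This proves the claim about the responses. It also shows that
$$|\Phi-\tilde\Phi|\le\alpha\quad\text{on each fixed compact subset of }\Sigma.\tag{7}$$

**Step 2: using all the zeros.** Let
$$b(z)=\prod_i\Big(\frac{d_i-z}{d_i+z}\Big)^{y_i-1}.$$
Fix $a\in(0,1)$ and $0<\epsilon<a\lambda/3$. The factors of $b(e^t)$ are $\tanh((t_i-t)/2)$. Their moduli tend to one, uniformly in $i$, at the edges and ends of $\Sigma$. So there is a fixed closed rectangle $Q\subset\Sigma$, containing $[\log a,\log\bar d]$ in its interior, with $|b(e^t)|\ge e^{-\epsilon s}$ on $\partial Q$.

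Equation (4) may fail to have an analytic solution near the zeros of $\Phi'$. We therefore work on
$$\Omega=\{t\in Q:|\Phi'(t)|\ge\alpha^{1/3}\}.$$
For $t$ near $\Omega$ and $|\tau|=\alpha^{1/2}$, (7) and Cauchy's estimate give $\tilde\Phi(t+\tau)-\Phi(t)=\Phi'(t)\tau+O(\alpha)$. By Rouché's theorem, (4) has a unique root with $|\tau(t)|<\alpha^{1/2}$, and this root is analytic near $\Omega$. Each $t_i$ lies in $\Omega$, and $\tau(t_i)=\tau_i$ by uniqueness. Put
$$\chi(t)=\tau'(t)\,\tilde\Phi'(t+\tau(t))=\Phi'(t)-\tilde\Phi'(t+\tau(t)).$$
Then $|\chi|\le C\alpha^{1/2}\le1$. Let $A=\lceil s^{2/3}\rceil$. By (6), the function
$$W(t)=\frac{\chi(t)\,\Phi'(t)^A}{b(e^t)}$$
is analytic near $\Omega$. We bound it on the two parts of $\partial\Omega$.

- On $\partial Q$, we have $|W|\le C^Ae^{\epsilon s}$.
- Elsewhere on $\partial\Omega$, we have $|\Phi'|=\alpha^{1/3}$. By Lemma A.1(i), such a point is at distance at least $r$ from every $t_i$. Hence $|b(e^t)|\ge(cr)^M\ge e^{-Cs\log s}$, while $|\Phi'|^A\le e^{-s^{4/3}/3}$. So $|W|\le1$.

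The maximum principle gives $|W|\le C^Ae^{\epsilon s}$ on $\Omega$.

For $d\le1$ we have $P_1(d)\ge dP_1(1)$, so $|\Phi'|\ge ae^{-\ell}$ on $[\log a,0]$. This interval therefore lies in $\Omega$, and on it $|\tilde\Phi'(t+\tau)|\ge ae^{-\ell}/2$. Since $A\ell=o(s)$, on this interval
$$|\tau'(t)|\le e^{2\epsilon s}|b(e^t)|\le\exp(2\epsilon s-s\lambda_se^t).$$
The last step uses $(1-u)/(1+u)\le e^{-2u}$ for $u\in[0,1]$. Integrate from $\tau(0)=0$ and use (4) to obtain
$$|G(x)-\tilde G(x)|\le e^{3\epsilon s-s\lambda x}\le e^{-\beta sx}\quad\text{for }x\in[a,1],\qquad\beta:=\lambda-3\epsilon/a.\tag{8}$$

**Step 3: passing to the scale $1/s$.** On $\mathbb H\setminus[a,1]$, define the harmonic function
$$U(z)=\operatorname{Re}\Big[z-z\sqrt{\frac{z^2-a^2}{z^2-1}}\Big],$$
using the principal root. It tends to zero on the imaginary axis and at infinity. At each $x\in[a,1]$, its upper limit is at most $x$. Near zero, $U(z)=(1-a)\operatorname{Re}z+O(|z|^3)$.

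By (8), the subharmonic function $\log(|G-\tilde G|/2)+\beta sU$ has nonpositive upper limits on the whole boundary, so it is nonpositive. Evaluate it at $z/s$ and let $s\to\infty$:
$$\Big|\int e^{-zx}\,d(F-\tilde F)(x)\Big|\le2e^{-\beta(1-a)\operatorname{Re}z}.$$
Let $\epsilon\to0$, then $a\to0$, and apply Lemma A.2. ∎

### A.3. Proof of Theorem 1: Distributions That Agree Below $\lambda$ Are Confounded

Take $\rho,\psi$ from Lemma A.4. Let $B_s(z)=b(z/s)$, and let $T_s$ be as in Lemma A.3. In the limit, $T_s$ shifts by $\lambda$ and $T_s^2$ shifts by $2\lambda$. We hide one part of $\psi$ by changing the responses, and the rest by using $T_s^2$.

**Step 1: splitting $\psi$.** Let $v=(x\rho)'$. Then $v(0)>0$, $\|v\|<\infty$, $v'(x)=O(x^{-3})$ and $z(\mathcal L\rho)'(z)=-\mathcal Lv(z)$.

The equation $v*\theta=\psi$ is equivalent to $v(0)\theta+v'*\theta=\psi'$, a Volterra equation of the second kind. It has a smooth solution that vanishes to the left of the support of $\psi$. Modify this solution beyond $2\lambda+1$ so that $\theta\in C_c^\infty(\lambda,\infty)$ and $\int\theta=0$.

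The remainder $\psi_2=\psi-v*\theta$ vanishes on $[0,2\lambda+1]$ and is $O(x^{-3})$. It is therefore a norm limit of functions in $C_c^\infty(2\lambda,\infty)$. Lemma A.3, applied to $B_s^2$, and a diagonal argument give $g_s\in C_c^\infty(0,\infty)$ with $\|T_s^2g_s-\psi_2\|\to0$.

**Step 2: changing the responses.** Define
$$g(x)=(x+\lambda)\theta(x+\lambda),\qquad\theta_s(x)=\frac{T_sg(x)}x,\qquad\sigma(z)=\mathcal L\theta_s(s)-\mathcal L\theta_s(z).$$
The function $T_sg$ vanishes on a fixed neighborhood of zero, so $\|\theta_s-\theta\|\to0$. Also $\sigma(s)=0$ and $\sigma'=B_s\mathcal Lg$. Hence
$$\sigma(z)-\sigma(sd_i)\text{ vanishes to order at least }y_i\text{ at }sd_i.\tag{9}$$
Let $\phi_s=v*\theta_s-\mathcal L\theta_s(s)\,v$. Then $\mathcal L\phi_s=z\sigma\,(\mathcal L\rho)'$ and $\|\phi_s-v*\theta\|\to0$.

**Step 3: the nonlinear remainder.** Let $V$ be the closed disc $\{|(s-z)/(s+z)|\le q\}$. Choose a fixed $q<1$ so close to one that $[s,s\bar d]$ is interior to $V$, and each factor of $B_s$ has larger modulus on $\partial V$ than at $s$.

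The sublevel sets of each factor are discs, hence convex. So for $z\in\partial V$, we have $|B_s|\le|B_s(z)|$ along the segment from $s$ to $z$. Also $|\mathcal Lg|\le Ce^{-cs}$ on $V$, because $g$ is supported away from zero. Integrating $\sigma'$ gives
$$|\sigma(z)|\le Cse^{-cs}|B_s(z)|\quad\text{on }\partial V.$$
In particular, $\sigma$ is exponentially small throughout $V$. The function
$$\mathcal R(z)=\mathcal L\rho\big(z+z\sigma(z)\big)-\mathcal L\rho(z)-\mathcal L\phi_s(z)$$
is thus analytic on $V$. Since $|(\mathcal L\rho)''|\le C/s^2$ near $V$, Taylor's formula gives $|\mathcal R|\le C|\sigma|^2$. Hence $|\mathcal R/B_s^2|\le Cs^2e^{-2cs}$ on $\partial V$.

For $z$ outside $V$, set
$$\Pi(z)=\frac{B_s(z)^2}{z+s}\cdot\frac1{2\pi\mathrm i}\oint_{\partial V}\frac{(w+s)\mathcal R(w)}{B_s(w)^2}\,\frac{dw}{z-w}.$$
The second factor is the sum of the principal parts of $(z+s)\mathcal R/B_s^2$. So $\Pi$ extends to a real rational function whose poles are all negative, and $\Pi-\mathcal R$ is divisible by $B_s^2$ in $V$. On the imaginary axis, $B_s$ and its first two derivatives are bounded, so
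$$|\Pi|+|\Pi''|\le Cs^4e^{-2cs}(1+|z|)^{-2}.$$
By (5), $\Pi=\mathcal L\pi_s$ with $\|\pi_s\|\to0$.

**Step 4: the two models.** Let
$$\rho_s=\rho+\phi_s+\pi_s+T_s^2g_s.$$
Then $\|\rho_s-\rho-\psi\|\to0$. Since $B_s(0)=1$, adding a vanishing multiple of a fixed bump function to $g_s$ makes $\int\rho_s=1$.

By construction, $\mathcal L\rho_s(z)-\mathcal L\rho(z+z\sigma(z))$ is divisible by $B_s^2$ in $V$. It therefore vanishes to order $2(y_i-1)\ge y_i$ at $sd_i$. Together with (9), this is condition (2) for the models $(\rho_s,d)$ and $(\rho,\tilde d)$, where $\tilde d_i=(1+\sigma(sd_i))d_i$.

We have $\tilde d_1=1$ and $\tilde d_i/d_i\to1$ uniformly. The $\tilde d_i$ are increasing because the no-sale probabilities match. So $F$ and $\tilde F$ are confounded. ∎

### A.4. Proof of Theorem 2

For $0<a<a'$, let $\omega_{a,a'}$ be the harmonic measure of $[a,a']$ in $\mathbb H\setminus[a,a']$, and put $m=a/a'$. The Schwarz–Christoffel map of the first quadrant onto a rectangle, together with reflection, gives
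$$\omega_{a,a'}(z)=\frac1{\mathbf K(m)}\operatorname{Re}\int_0^{z/a}\frac{dt}{\sqrt{(1-t^2)(1-m^2t^2)}}=\frac{\operatorname{Re}z}{a\mathbf K(m)}+O(|z|^3).\tag{10}$$

**Agreement below $\lambda$.** Suppose the first model satisfies Assumption 1 and
$$|P_k(d_i)-\tilde P_k(\tilde d_i)|\le2se^{-s}\quad\text{for all }i\text{ and }k\in\{0,1\}.\tag{11}$$
Statistical confounding implies (11). Otherwise, by Chebyshev's inequality, one empirical frequency would distinguish the models.

By Lemma A.1(i), moving each $\tilde t_i$ by $O(se^{\ell-s})$ makes $\tilde\Phi(\tilde t_i)=\Phi(t_i)$. After this move, $\tilde\Phi'(\tilde t_i)/\Phi'(t_i)=1+O(se^{2\ell-s})$. Lemma A.1(ii) then gives a solution $\tau$ of (4) on $[0,\log\bar d]$. It is analytic, with $|\tau'|\le1$, within distance $r/4$ of each point of that interval. Moreover, $\tau(0)=o(1)$ and $|\tau'(t_i)|\le e^{3\ell-s}$.

The spacing of the $t_i$ is at most $s^{-2}=o(r/s)$. Apply Lemma 2 to $\tau'$ on discs of radius $r/4$, with $L=s-3\ell$. This gives $|\tau'|\le C_0e^{3\ell-s}$ on $[r,\log\bar d-r]$. Thus $\tau\to0$ uniformly, which proves the claim about the responses.

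Let $c_s=e^{\tau(r)}$, which tends to one. For fixed $1<a<a'<\bar d$, we obtain $|G(x)-\tilde G(c_sx)|\le e^{-s+o(s)}$ on $[a,a']$. Apply the two-constants theorem at $z/s$ and use (10):
$$\Big|\int e^{-zx}\,d(F-\tilde F)(x)\Big|\le2\exp\Big(-\frac{\operatorname{Re}z}{a\mathbf K(a/a')}\Big).$$
Let $a\downarrow1$ and $a'\uparrow\bar d$, and apply Lemma A.2.

**Part (b).** By Hoeffding's inequality, with probability at least $1-4Ke^{-2s^2}$ the true model is an admissible fit and every admissible fit satisfies (11). The preceding argument also applies to vague limits of $\tilde F_s$, since Laplace transforms still converge on $\mathbb H$. So every subsequential limit of such fits agrees with $F$ on $[0,\lambda)$. Helly's selection theorem gives (b).

**Confounding above $\lambda$.** Take $\rho,\psi$ from Lemma A.4. Choose $\epsilon>0$ so that $\lambda'=(1+2\epsilon)\lambda$ lies to the left of the support of $\psi$.

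The function $\omega=\omega_{1,\bar d}$ is continuous and superharmonic on $\mathbb H$. It is harmonic off $[1,\bar d]$ and vanishes on the boundary. By the Riesz decomposition,
$$\omega(z)=\int\log\Big|\frac{x+z}{x-z}\Big|\,d\mu(x)$$
for a finite positive measure $\mu$ on $[1,\bar d]$. Comparing with (10) gives $2\int d\mu(x)/x=\lambda$.

Choose points $x_j\in[1,\bar d]$ with $s^{-1}\sum_j\delta_{x_j}\Rightarrow(1+2\epsilon)\mu$, and form $B_s$ with zeros $z_j=sx_j$. The kernel above is nonnegative and lower semicontinuous. So whenever $w_s\to w\in\mathbb H$,
$$\liminf_s\,-s^{-1}\log|B_s(sw_s)|\ge(1+2\epsilon)\omega(w).$$
By compactness, $|B_s(sw)|\le e^{-(1+\epsilon)s}$ on a fixed complex neighborhood of $[1,\bar d]$.

Set $\rho_s=\rho+T_s[\psi(\cdot+\lambda')]$. It has integral one, and $\|\rho_s-\rho-\psi\|\to0$ by Lemma A.3. Give $\rho_s$ and $\rho$ the same responses. By (1) and Cauchy's estimate, their sales probabilities differ by $O(e^{-(1+\epsilon)s})$. Each of these probabilities is at least $c/s$. The Kullback–Leibler divergence between the datasets is therefore at most $CKNse^{-2(1+\epsilon)s}$, which tends to zero. ∎

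## Appendix B. Proofs for Sections 4 and 5

### B.1. Proof of Lemma 1

Put $\beta=P_1(d_i)\le1/e$. We have $G(d_i(1-v))=\sum_kP_k(d_i)v^k$, so
$$|G(d_i(1-v))-u_i-\beta v|\le|v|^2\quad\text{for }|v|<1.$$
Let $|u-u_i|<\beta^2/4$. By Rouché's theorem, $G(d_i(1-v))=u$ has a unique root $v(u)$ in $|v|<\beta/2$. The root is analytic in $u$ and real for real $u$. So $P_k(d_i(1-v(u)))$ extends $h_k$. By (1), $|P_k(z)|\le(|z|/\operatorname{Re}z)^k$, which is at most $2^k$ at these points. Finally, $\beta^2/4>12\kappa$. ∎

### B.2. Proof of Lemma 2

Let $g(z)=f(z)e^{-4Lz^2}$ and $A=\max\{e^{-L},\max_{[-1,1]}|g|\}$. In either half-disc, the harmonic measure of the arc is at most $C|\operatorname{Im}z|$ for $|z|\le3/4$. Since $|g|\le e^{4L}\le Ae^{5L}$, the two-constants theorem gives
$$|g(z)|\le Ae^{CL|\operatorname{Im}z|}\quad\text{for }|z|\le3/4.\tag{12}$$
Cauchy's estimate with radius $1/(8L)$ gives $|g'|\le C_1LA$ on $[-5/8,5/8]$. Set $c_0=\min\{1/8,1/(2C_1)\}$.

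If $A>e^{-L}$, the maximum of $|g|$ on $[-1,1]$ is attained in $[-1/2,1/2]$. That point is within $c_0/L$ of a point where $|g|\le e^{-L}$, so $A\le e^{-L}+A/2$. Thus $A\le2e^{-L}$ in all cases, and (12) proves the lemma. ∎

### B.3. Proof of Theorem 3

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), an empirical c.d.f. has uniform error above $\eta/2$ with probability at most $2e^{-N\eta^2/2}=\delta/K$. So with probability at least $1-\delta$, all empirical frequencies are within $\eta$ of their means. We work on this event.

We may assume $\eta\le c_0\kappa/(8L)$. Otherwise $\eta$ is bounded below in terms of $\kappa$, and the trivial error bound $y$ suffices.

Fix $p_i\in\mathcal P$. Put $H_k(x)=h_k(\hat u_i+\kappa x)$ and $E_k=\hat H_k-H_k$. By Lemma 1, $|H_k|\le2^k$ on $|x|\le8$.

**The fitted curves.** Let $k\in\{1,y_0-1\}$. The degree-$L$ Taylor polynomial of $H_k$ is feasible in Step 1, and is within $2^k\eta$ of $H_k$ on $[-1,1]$. At the nodes used,
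$$|\hat P_{k,l}-H_k(\hat x_l)|\le\eta+|h_k(u_l)-h_k(\hat u_l)|\le C\eta.$$
Optimality of the fit gives $|E_k(\hat x_l)|\le C\eta$. Also $|E_k|\le C$ on the unit disc.

Each $\hat x_l$ is within $c_0/(4L)$ of $(u_l-u_i)/\kappa$. By Assumption 2, the nodes meet every subinterval of $[-1,1]$ of length $c_0/L$. Let $r=\frac12\min\{1,j/L\}$. Lemma 2 yields
$$|E_k(x)|\le e_*:=C\eta\,e^{C_0j}\quad\text{for }|x|\le r.$$

**The recursion.** By (3),
$$(k+1)E_{k+1}=kE_k+(\hat H_1E_k'+E_1H_k')/\kappa.$$
On the unit disc, $|\hat H_1|\le3$ and $|H_k'|\le2^k$. For $0\le m\le j$, let $e_m$ be the maximum of $|E_{y_0-1+m}|$ on $|x|\le r(1-m/j)$. For $m<j$, Cauchy's estimate with radius $r/j$ gives
$$e_{m+1}\le a_me_m+\frac{2^{y_0+m}}\kappa e_*,\qquad a_m:=\frac{4j}{\kappa r(m+1)}\ge2.$$
Since $e_0\le e_*$ and $j^j/j!\le e^j$, induction gives
$$e_m\le\Big(1+\frac{j2^{y_0}}\kappa\Big)\Big(\frac{4e}{\kappa r}\Big)^je_*\quad\text{for all }m\le j.$$

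Now $|H_k(0)-P_k(d_i)|\le2^k\eta/\kappa$, clipping cannot increase the error, and $1/r\le2(1+L/j)$. Summing over $k<y$ gives the bound $\mathcal E$. Finally, $R(p_i)=p_i\big(y-\sum_{k<y}(y-k)P_k(d_i)\big)$. So every menu revenue is estimated within $p_1y\,\mathcal E$, and the loss is at most twice that. ∎

### B.4. Proof of Theorem 4

Under the density $e^{-x}$, we have $P_k(d)=d^k/(1+d)^{k+1}$. Expected sales with stock $y$ increase smoothly from $0$ to $y$ as $d$ grows, and are below one at $d=1$. So there is a smooth decreasing $d$ on $[1,2]$, with $d(2)=1$, under which all prices earn the same revenue. Call the two given prices $p_a,p_b$.

Let $\gamma_k=\Gamma(k+1+\mathrm iw)/k!$. The modulus $|\gamma_k|$ increases in $k$, and Stirling's formula gives $|\gamma_k|\asymp w^{k+1/2}e^{-\pi w/2}$ as $w\to\infty$. Consider the two densities
$$e^{-x}\Big(1\pm\tfrac14\operatorname{Re}\big[e^{\mathrm i\varphi}(x^{\mathrm iw}-\gamma_0)\big]\Big).$$
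They integrate to one and obey the stated bounds. Direct integration gives their demand probabilities:
$$P_k^\pm(d)=P_k(d)\Big(1\pm\tfrac14\operatorname{Re}\big[e^{\mathrm i\varphi}\big(\gamma_k(1+d)^{-\mathrm iw}-\gamma_0\big)\big]\Big).$$
With stock $y_0$, all sales probabilities are bounded below. So the Kullback–Leibler divergence between the datasets is at most $Cn|\gamma_{y_0-1}|^2$.

Choose the least $w>0$ for which this bound is at most $1/2$ and $w\log\frac{1+d(p_a)}{1+d(p_b)}$ is an odd multiple of $\pi$. Then $w\asymp\log n$ and $|\gamma_{y_0-1}|\asymp n^{-1/2}$. By Pinsker's inequality, the datasets are within total variation $1/2$.

The two revenue functions equal a constant plus or minus $\Delta(p)$, where
$$\Delta(p)=-\tfrac p4P_{y-1}(d(p))\operatorname{Re}\big[e^{\mathrm i\varphi}\gamma_{y-1}(1+d(p))^{-\mathrm iw}\big]+O(|\gamma_{y-2}|).$$
Choose $\varphi$ so that the bracket is real and positive at $p_a$. It is then real and negative at $p_b$. Hence
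$$\Delta(p_b)-\Delta(p_a)\ge c|\gamma_{y-1}|\ge c\,n^{-1/2}(\log n)^{y-y_0}.$$
The losses of any price under the two models sum to at least this gap. By the total variation bound, under one of the models the algorithm loses at least half the gap with probability at least $1/4$. ∎

### B.5. Proof of Proposition 2

(a) On the event used in B.3, the true $F$ is admissible. We continue the demand c.d.f. analytically in the count. With $\Gamma(\zeta,x)=\int_x^\infty t^{\zeta-1}e^{-t}dt$, let
$$f(\zeta)=\int\frac{\Gamma(\zeta,x)}{\Gamma(\zeta)}\,d(\hat F-F)(x).$$
At a positive integer $k$, this is the error in $\mathbb P[D<k]$. So $|f(k)|\le\eta$ for $k\le y_0$. For $u\ge1$, the product formula for the gamma function gives
$$|f(u+\mathrm iw)|\le\frac{2\Gamma(u)}{|\Gamma(u+\mathrm iw)|}=2\prod_{m\ge0}\Big(1+\frac{w^2}{(u+m)^2}\Big)^{1/2}\le2e^{w^2/u}.$$

Let $R_0=\sqrt{y_0L}$, $\beta=19/c_0$ and $x_1=y_0-\beta L$. For small $c$, we have $\beta L\le R_0\le y_0/6$. Hence $|f|\le2e^{18L}$ on $|\zeta-y_0|\le3R_0$. For each $x\in[x_1-R_0,x_1]$, apply Lemma 2 with parameter $19L$ to $z\mapsto f(x+\beta Lz)/(2e^{18L+1})$. This gives $|f(x)|\le C\eta$.

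Now slit the disc $|\zeta-x_1|<R_0$ along that segment. At $x_1+t$, with $0<t<R_0$, the circle has harmonic measure $\frac4\pi\arctan\sqrt{t/R_0}$. The two-constants theorem gives
$$|f(x_1+t)|\le C\eta\exp\big(CL\sqrt{t/R_0}\big).$$
Take $t=j+\beta L$. If this $t$ is at least $R_0$, the claimed bound exceeds one for large $C$ and is trivial.

(b) A Poisson variable with mean $\mu$ is at most $\mu-t$ with probability at most $e^{-t^2/(2\mu)}$. So whenever $\xi$ is at or above the stated threshold, every record sells out with probability at least $1-e^{-\Lambda}$. The laws of one observation under the two models are thus within total variation $e^{-\Lambda}$. Sum over the $KN$ observations. ∎

## References

Agrawal, N., S. A. Smith. 1996. Estimating negative binomial demand for retail inventory management with unobservable lost sales. *Naval Research Logistics* **43**(6) 839–861.

Araman, V. F., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Operations Research* **57**(5) 1169–1188.

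Bu, J., D. Simchi-Levi, L. Wang. 2023. Offline pricing and demand learning with censored data. *Management Science* **69**(2) 885–903.

Chen, J., S. Jin, H. Qin. 2026. The data debt of stockouts: Partial identification and minimax-regret inventory control. arXiv:2611.19323.

Duffin, R. J., A. C. Schaeffer. 1945. Power series with bounded coefficients. *American Journal of Mathematics* **67**(1) 141–154.

Farias, V. F., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Operations Research* **58**(1) 16–29.

Han, Y., X. Fan, J. Zhang, Z. Zhou. 2026. Towards optimal inventory control under censored demand: A biased sample-average approximation approach. arXiv:2609.39397.

Hssaine, C., S. R. Sinclair. 2024. The data-driven censored newsvendor problem. arXiv:2412.01763.

Kumar, R., O. Mouchtaki. 2026. What is the value of censored data? An exact analysis for the data-driven newsvendor. arXiv:2602.16842.

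Marla, L., Y. Xu, B. Zhou. 2026. Offline learning of reserve prices from censored bids. arXiv:2611.06067.

Massart, P. 1990. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* **18**(3) 1269–1283.

Newman, D. J. 1965. A Müntz–Jackson theorem. *American Journal of Mathematics* **87**(4) 940–944.

Orlitsky, A., A. T. Suresh, Y. Wu. 2016. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* **113**(47) 13283–13288.

Polyanskiy, Y., A. T. Suresh, Y. Wu. 2017. Sample complexity of population recovery. *Proceedings of the Conference on Learning Theory*.

Qin, H., D. Simchi-Levi, R. Zhu. 2026. Information limits of multistage inventory control: Learning, valuation, and censoring. arXiv:2609.37380.

Ransford, T. 1995. *Potential Theory in the Complex Plane*. Cambridge University Press.

Song, U. 2004. Nonparametric estimation of an eBay auction model with an unknown number of bidders. Working paper, University of British Columbia.

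Wang, C., H. Jiang, N. Chen. 2026. Demand estimation with unobserved stockout substitution: Exact likelihood maximization. arXiv:2610.34547.

Zambra, G., et al. 2005. Experimental reconstruction of photon statistics without photon counting. *Physical Review Letters* **95** 063602.
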